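# A Simpler Convergence Proof for Biased Federated Learning under Wireless Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ul Abrar and Michelusi established a bias-variance trade-off for over-the-air (OTA) and digital federated learning (FL) with non-uniform device participation. Their main result consists of two convergence bounds, one for strongly convex and one for non-convex objectives. Each is obtained by analyzing a re-weighted learning problem and transferring the conclusion to the original one. We derive both bounds directly from one short inequality, which controls the distance from the next iterate to a reference point. Choosing the global minimizer as the reference gives the strongly convex bound. Choosing the endpoint of an exact gradient step gives the non-convex bound. The re-weighted minimizer, the transfer steps and the separate descent lemma are no longer needed. Under the same assumptions and step sizes, the argument halves the strongly convex error floor and the entire non-convex bound.

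## I. Introduction

In federated learning, a parameter server (PS) uses gradients reported by $N$ devices to solve

$$
\min_{\mathbf w\in\mathbb R^d}F(\mathbf w)\triangleq\frac1N\sum_{m\in[N]}f_m(\mathbf w),\tag{P}
$$

where $f_m$ is the objective of device $m$. Over a wireless uplink, the reports are either superposed in the channel (OTA-FL) or quantized and sent separately (digital FL). When path losses differ, giving every device the same weight can be costly in variance. Ul Abrar and Michelusi [1] therefore allow unequal average weights $p_m$, and quantify the resulting bias and variance in [1, Theorems 1 and 2]. This paper gives a simpler proof of both theorems, including the variance bounds that enter them.

### A. Related Works and Motivation

The analysis in [1], which extends [2], [3], is built around $\tilde F=\sum_m p_mf_m$. In the strongly convex case, it shows that the minimizer $\tilde{\mathbf w}$ of $\tilde F$ is a fixed point of the projected mean update. It then unrolls a recursion around $\tilde{\mathbf w}$ and bounds the distance from $\tilde{\mathbf w}$ to the solution of (P). In the non-convex case, a second lemma bounds the gradients of $\tilde F$, which are then compared with those of $F$.

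The closest general results also treat the two cases by different means. Ajalloeian and Stich [4, Lemmas 2 and 3] prove a descent lemma for biased gradients. Given the bias and variance estimates, it already implies our Theorem 2, improved constants included. Their strongly convex result does not give [1, Theorem 1]: it requires $\eta\le1/L$ and a bias bound at every point, and it has a slower rate. For strongly convex problems, Dalalyan and Karagulyan [5, Lemma 1] solve a root-mean-square recursion with separate bias and noise terms, and related recursions appear in [6]. Inequality (12) below has the form studied in [5]. Root-mean-square error is also the metric of [2].

Our simplification comes from observing that the two cases are instances of the same estimate. Up to a bias, the mean update reduces the distance to the minimizer by the factor $1-\eta\mu$. Without any convexity, it likewise reduces the distance to $\mathbf w_t-\nabla F(\mathbf w_t)/L$ by the factor $1-\eta L$. One lemma can therefore replace both the descent lemma of [4] and the recursion lemma of [5]. We are not aware of an earlier proof along these lines.

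The supporting ingredients are known. The bias estimate (5) is that of [1]. Viewing random participation as unbiased compression is a standard device [7, Appendix D.2]. Completing the square in the smoothness inequality and the contraction of a gradient step are classical [8]. Our proof of the contraction is a geometric form of the argument in [9, Lemma 2.1].

### B. Contributions and Organization

1. We prove both theorems of [1] from a single one-step inequality. We never introduce $\tilde{\mathbf w}$, prove convergence for $\tilde F$, or sum a geometric series.
2. We obtain the OTA and digital variance bounds from one computation.
3. The shorter argument gives smaller constants and also applies to time-varying participation levels.

Sec. II recalls the model, Sec. III states the results, and Sec. IV concludes. The theorems are proved in Appendix A and the lemmas in Appendix B.

### C. Notation

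We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm. For a random vector $\mathbf v$, let $\|\mathbf v\|_{\rm rms}=(\mathbb E\|\mathbf v\|^2)^{1/2}$ and $\mathrm{var}(\mathbf v)=\mathbb E\|\mathbf v-\mathbb E\mathbf v\|^2$. The Euclidean projection onto a closed convex set $\mathcal W\subseteq\mathbb R^d$ is $\mathcal P_{\mathcal W}$. We use the convention $0^0=1$.

## II. System Model and Wireless FL

The model is that of [1]. Each $f_m$ is the average of a sample loss $\phi(\mathbf w,\boldsymbol\xi)$ over a local dataset. In round $t$, device $m$ computes a mini-batch gradient $\boldsymbol g_{m,t}$ at $\mathbf w_t$ and observes a channel $h_{m,t}\sim\mathcal{CN}(0,\Lambda_m)$. The PS forms an estimate $\hat{\boldsymbol g}_t$ and, starting from a fixed $\mathbf w_0\in\mathcal W$, sets

$$
\mathbf w_{t+1}=\mathcal P_{\mathcal W}(\mathbf w_t-\eta\hat{\boldsymbol g}_t).\tag{1}
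$$

Mini-batch selections, channels, quantizer dithers and receiver noise are mutually independent across devices and rounds.

**Assumption 1.** For every sample $\boldsymbol\xi$ and every $\mathbf w\in\mathcal W$, $\|\nabla\phi(\mathbf w,\boldsymbol\xi)\|\le G_{\max}$. In particular, $\|\boldsymbol g_{m,t}\|\le G_{\max}$.

**Assumption 2.** For all $m$ and $t$, $\mathbb E[\boldsymbol g_{m,t}|\mathbf w_t]=\nabla f_m(\mathbf w_t)$ and $\mathrm{var}(\boldsymbol g_{m,t}|\mathbf w_t)\le\sigma_m^2$.

In both schemes below, $\chi_{m,t}\in\{0,1\}$ indicates whether device $m$ transmits, and $\beta_m\triangleq\mathbb E[\chi_{m,t}]\in(0,1]$.

### A. Over-the-Air Transmission

With pre-scaler $\gamma_m>0$ and energy budget $E_s$, device $m$ inverts its channel and transmits whenever $|h_{m,t}|\ge G_{\max}\gamma_m/\sqrt{dE_s}$. Let $\alpha_m=\gamma_m\beta_m$, $\alpha=\sum_m\alpha_m$ and $p_m=\alpha_m/\alpha$. The estimate is

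$$
\hat{\boldsymbol g}_t=\frac1\alpha\sum_{m\in[N]}\chi_{m,t}\gamma_m\boldsymbol g_{m,t}+\frac{\mathrm{Re}\,\mathbf z_t}{\alpha},\qquad \mathbf z_t\sim\mathcal{CN}(\mathbf 0,N_0\mathbf I).
$$

The real part, left implicit in [1], is taken because the model is real. We use only that the noise term is centered and has second moment at most $dN_0/\alpha^2$.

### B. Digital Transmission

Device $m$ sends a quantized gradient $Q_m(\boldsymbol g_{m,t})$ whenever $|h_{m,t}|\ge\rho_m$. The estimate is

$$
\hat{\boldsymbol g}_t=\sum_{m\in[N]}\frac{\chi_{m,t}}{\nu_m}Q_m(\boldsymbol g_{m,t}),
$$

where the post-scalers $\nu_m>0$ are chosen so that the weights $p_m=\beta_m/\nu_m$ sum to one.

The quantizer uses $2^{r_m}$ equally spaced levels spanning $[-\|\boldsymbol g\|_\infty,\|\boldsymbol g\|_\infty]$. It rounds each entry of $\boldsymbol g$, without bias, to one of the two adjacent levels. Such a rounding has variance at most a quarter of the squared spacing, so

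$$
\mathbb E[Q_m(\boldsymbol g)]=\boldsymbol g,\qquad \mathbb E\|Q_m(\boldsymbol g)\|^2\le(1+\omega_m)\|\boldsymbol g\|^2,\tag{2}
$$

with $\omega_m=d/(2^{r_m}-1)^2$. No other property of the quantizer is needed.

### C. Biased FL

Both estimates have the form

$$
\hat{\boldsymbol g}_t=\sum_{m\in[N]}p_m\mathbf v_{m,t}+\mathbf n_t,\qquad \mathbf v_{m,t}\triangleq\frac{\chi_{m,t}}{\beta_m}Q_m(\boldsymbol g_{m,t}),\tag{3}
$$

where $Q_m$ satisfies (2), and $\mathbf n_t$ is independent centered noise with $\mathbb E\|\mathbf n_t\|^2\le\sigma_0^2$. For OTA-FL, $Q_m$ is the identity, $\omega_m=0$ and $\sigma_0^2=dN_0/\alpha^2$. For digital FL, $\sigma_0^2=0$.

**Lemma 1.** *Under Assumptions 1 and 2, $\mathbb E[\hat{\boldsymbol g}_t|\mathbf w_t]=\nabla\tilde F(\mathbf w_t)$, where $\tilde F=\sum_mp_mf_m$, and*

$$
\mathrm{var}(\hat{\boldsymbol g}_t|\mathbf w_t)\le\zeta\triangleq\underbrace{\sum_{m}p_m^2G_{\max}^2\Big(\frac{1+\omega_m}{\beta_m}-1\Big)}_{\text{transmission and quantization}}+\underbrace{\sum_{m}p_m^2\sigma_m^2}_{\text{mini-batch}}+\underbrace{\sigma_0^2}_{\text{noise}}.\tag{4}
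$$

For OTA-FL, $1/\beta_m=\gamma_m/\alpha_m$, so $\zeta$ is exactly $\zeta^A$ of [1, Lemma 1]. For digital FL, it is exactly $\zeta^D$ of [1, Lemma 2].

To bound the bias, note that the numbers $p_m-\frac1N$ sum to zero, so $\nabla\tilde F-\nabla F=\sum_m(p_m-\frac1N)(\nabla f_m-\nabla F)$. The Cauchy–Schwarz inequality gives

$$
\|\nabla\tilde F(\mathbf w)-\nabla F(\mathbf w)\|^2\le\sum_{m}\Big(p_m-\frac1N\Big)^2\cdot\sum_{m}\|\nabla f_m(\mathbf w)-\nabla F(\mathbf w)\|^2.\tag{5}
$$

## III. Convergence Analysis

The remaining assumptions are also those of [1].

**Assumption 3** (Both cases). Each $f_m$ has an $L$-Lipschitz gradient on $\mathbb R^d$ and is bounded below by a constant $f_m^{\inf}$.

**Assumption 4** (Strongly convex case). Each $f_m$ is $\mu$-strongly convex on $\mathbb R^d$, with $\mu>0$.

**Assumption 5** (Non-convex case). For all $\mathbf w\in\mathbb R^d$, $\frac1N\sum_m\|\nabla f_m(\mathbf w)-\nabla F(\mathbf w)\|^2\le\kappa_{\rm nc}^2$.

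As convex combinations of the $f_m$, both $F$ and $\tilde F$ inherit smoothness and strong convexity. Under Assumption 4, let $\mathbf w^*$ be the minimizer of $F$, and let $\kappa_{\rm sc}^2=\frac1N\sum_m\|\nabla f_m(\mathbf w^*)\|^2$. With $\kappa=\kappa_{\rm sc}$ or $\kappa=\kappa_{\rm nc}$ according to the case, define $b\ge0$ by

$$
b^2\triangleq N\kappa^2\sum_{m\in[N]}\Big(p_m-\frac1N\Big)^2.
$$

**Theorem 1** (Strongly convex case). *Let Assumptions 1–4 hold and $0<\eta\le\frac2{\mu+L}$. Let $D=\frac2\mu\max_m\|\nabla f_m(\mathbf 0)\|$, $\mathcal W=\{\mathbf w:\|\mathbf w\|\le D/2\}$ and $\mathbf w_0\in\mathcal W$. Then, for both schemes and all $t\ge0$,*

$$
\|\mathbf w_t-\mathbf w^*\|_{\rm rms}\le D(1-\eta\mu)^t+\sqrt{\frac{b^2}{\mu^2}+\frac{\eta\zeta}{\mu}}.\tag{6}
$$

*In particular,*

$$
\mathbb E\|\mathbf w_t-\mathbf w^*\|^2\le\underbrace{2D^2(1-\eta\mu)^{2t}}_{\text{initialization}}+\underbrace{\frac{2N\kappa_{\rm sc}^2}{\mu^2}\sum_m\Big(p_m-\frac1N\Big)^2}_{\text{bias}}+\underbrace{\frac{2\eta}{\mu}\zeta}_{\text{variance}}.\tag{7}
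$$

**Theorem 2** (Non-convex case). *Let Assumptions 1–3 and 5 hold, $0<\eta\le\frac1L$ and $\mathcal W=\mathbb R^d$. Then, for both schemes and all $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf w_t)\|^2\le\underbrace{\frac{2\max_m(f_m(\mathbf w_0)-f_m^{\inf})}{\eta T}}_{\text{initialization}}+\underbrace{N\kappa_{\rm nc}^2\sum_m\Big(p_m-\frac1N\Big)^2}_{\text{bias}}+\underbrace{\eta L\zeta}_{\text{variance}}.\tag{8}
$$

Inequality (7) is [1, Theorem 1], and the limiting mean-square error allowed by (6) is half of that allowed by (7). The right side of (8) is half of the bound in [1, Theorem 2].

The proof also explains why the two regimes share one bias-variance structure. Both error floors are multiples of $b^2+\eta\lambda\zeta$, with $\lambda=\mu$ in the first case and $\lambda=L$ in the second. The relative weights of bias and variance are those of [1], so the design problems in [1, Sec. IV] are unaffected.

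**Remark 1.** Neither reference point in our proof depends on $\{p_m\}$. The design parameters may therefore change from round to round, even as functions of the past, provided that the weights remain in the probability simplex. The proofs then apply as written, with conditioning on the past, once $b$ and $\zeta$ are replaced by deterministic upper bounds valid in every round.

## IV. Conclusion

We showed that the two convergence theorems for biased wireless FL follow from one inequality applied at two reference points. The wireless scheme enters only through the mean and variance of its gradient estimate. Working directly with the original objective removes the analysis of the re-weighted problem, improves the constants, and dispenses with time-invariant participation.

## Appendix A

Let $M(\mathbf w)\triangleq\mathbf w-\eta\nabla\tilde F(\mathbf w)$ be the mean update before projection. For $0<\lambda\le1/\eta$, set

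$$
q\triangleq1-\eta\lambda,\qquad s\triangleq\sqrt{\frac{b^2}{\lambda^2}+\frac{\eta\zeta}{\lambda}}.
$$

Call $\mathbf u\in\mathcal W$ a *reference point* for round $t$ if it is a function of $\mathbf w_t$ and

$$
\|M(\mathbf w_t)-\mathbf u\|\le q\|\mathbf w_t-\mathbf u\|+\eta b.\tag{9}
$$

Lemma 2 in Appendix B shows that, for any reference point and any constants $a,c\ge0$,

$$
\|\mathbf w_t-\mathbf u\|_{\rm rms}\le a+c\quad\Longrightarrow\quad\|\mathbf w_{t+1}-\mathbf u\|_{\rm rms}\le qa+\sqrt{qc^2+(1-q)s^2}.\tag{10}
$$

Theorem 1 uses the case $c=s$, and Theorem 2 uses the case $a=0$.

*Proof of Theorem 1:* Take $\lambda=\mu$ and $\mathbf u=\mathbf w^*$. Since $\mu\le L$, we have $\eta\mu\le1$.

**Checking the reference point.** Strong convexity and $\nabla F(\mathbf w^*)=\mathbf 0$ give $\mu\|\mathbf w^*\|\le\|\nabla F(\mathbf 0)\|\le\mu D/2$. Hence $\mathbf w^*\in\mathcal W$ and $\|\mathbf w_0-\mathbf w^*\|\le D$. The map $M$ is $q$-Lipschitz (Lemma 3), and (5) gives $\|M(\mathbf w^*)-\mathbf w^*\|=\eta\|\nabla\tilde F(\mathbf w^*)\|\le\eta b$. The triangle inequality now yields (9).

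**Applying (10).** With $c=s$, (10) turns an error bound $a+s$ in one round into the bound $qa+s$ in the next. Starting from $a=D$, we obtain $\|\mathbf w_t-\mathbf w^*\|_{\rm rms}\le q^tD+s$, which is (6). Squaring and using $(x+y)^2\le2x^2+2y^2$ gives (7). ∎

*Proof of Theorem 2:* Take $\lambda=L$ and $\mathbf u=\mathbf w_t-\nabla F(\mathbf w_t)/L$. All expectations below are finite, since $\|\nabla F\|\le G_{\max}$ and each $\hat{\boldsymbol g}_t$ is square-integrable.

**Checking the reference point.** We have the identity

$$
M(\mathbf w_t)-\mathbf u=q(\mathbf w_t-\mathbf u)+\eta\big(\nabla F(\mathbf w_t)-\nabla\tilde F(\mathbf w_t)\big).
$$

By (5) and Assumption 5, the last term has norm at most $\eta b$, so (9) holds.

**Applying (10).** Since $\nabla F(\mathbf w_t)=L(\mathbf w_t-\mathbf u)$, smoothness of $F$ gives

$$
\begin{aligned}
F(\mathbf w_{t+1})-F(\mathbf w_t)&\le L(\mathbf w_t-\mathbf u)^\top(\mathbf w_{t+1}-\mathbf w_t)+\frac L2\|\mathbf w_{t+1}-\mathbf w_t\|^2\\
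&=\frac L2\big(\|\mathbf w_{t+1}-\mathbf u\|^2-\|\mathbf w_t-\mathbf u\|^2\big).
\end{aligned}\tag{11}
$$

Take expectations and use (10) with $a=0$ and $c=\|\mathbf w_t-\mathbf u\|_{\rm rms}$:

$$
\mathbb E[F(\mathbf w_{t+1})-F(\mathbf w_t)]\le\frac L2(1-q)(s^2-c^2)=\frac\eta2\big(b^2+\eta L\zeta-\mathbb E\|\nabla F(\mathbf w_t)\|^2\big).
$$

Summing over $t<T$ and using $F(\mathbf w_0)-F(\mathbf w_T)\le\max_m(f_m(\mathbf w_0)-f_m^{\inf})$ gives (8). ∎

## Appendix B: Auxiliary Results

**Lemma 2** (Both cases: one-step progress). *Under Assumptions 1 and 2, let $0<\lambda\le1/\eta$, and let $\mathbf u\in\mathcal W$ be a function of $\mathbf w_t$ satisfying (9). Then (10) holds for all $a,c\ge0$.*

*Proof:* Projection onto $\mathcal W$ does not increase the distance to $\mathbf u$. By Lemma 1, given $\mathbf w_t$, the unprojected iterate has mean $M(\mathbf w_t)$ and variance at most $\eta^2\zeta$. Together with (9) and Minkowski's inequality, this gives

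$$
\|\mathbf w_{t+1}-\mathbf u\|_{\rm rms}^2\le\|M(\mathbf w_t)-\mathbf u\|_{\rm rms}^2+\eta^2\zeta\le(qa+qc+\eta b)^2+\eta^2\zeta.\tag{12}
$$

The right side is the squared length of $(qa,0)+(qc+\eta b,\eta\sqrt\zeta)\in\mathbb R^2$. Since $\eta=(1-q)/\lambda$ and the square is convex, the second vector has squared length

$$
\Big(qc+(1-q)\frac b\lambda\Big)^2+(1-q)\frac{\eta\zeta}\lambda\le qc^2+(1-q)s^2.
$$

The triangle inequality in $\mathbb R^2$ gives (10). ∎

The next fact is classical, and [1] cites it without proof. We include a proof for completeness.

**Lemma 3** (Strongly convex case: contraction). *Under Assumptions 3 and 4, if $0<\eta\le\frac2{\mu+L}$, then $M$ is $q$-Lipschitz with $q=1-\eta\mu$.*

*Proof:* We have $M=\nabla H$ for $H=\frac12\|\cdot\|^2-\eta\tilde F$. Let $\ell_{\mathbf x}(\mathbf w)=H(\mathbf x)+M(\mathbf x)^\top(\mathbf w-\mathbf x)$. Smoothness and strong convexity of $\tilde F$ give

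$$
\frac{1-\eta L}2\|\mathbf w-\mathbf x\|^2\le H(\mathbf w)-\ell_{\mathbf x}(\mathbf w)\le\frac q2\|\mathbf w-\mathbf x\|^2,
$$

and the step-size condition says that $1-\eta L\ge-q$. Fix $\mathbf x\ne\mathbf y$. For $\mathbf w$ on the sphere with diameter $[\mathbf x,\mathbf y]$, it follows that

$$
|\ell_{\mathbf x}(\mathbf w)-\ell_{\mathbf y}(\mathbf w)|\le\frac q2\big(\|\mathbf w-\mathbf x\|^2+\|\mathbf w-\mathbf y\|^2\big)=\frac q2\|\mathbf x-\mathbf y\|^2.
$$

The function $\ell_{\mathbf x}-\ell_{\mathbf y}$ is affine with gradient $M(\mathbf x)-M(\mathbf y)$. Its maximum and minimum on this sphere therefore differ by $\|M(\mathbf x)-M(\mathbf y)\|\,\|\mathbf x-\mathbf y\|$. By the last display, this difference is at most $q\|\mathbf x-\mathbf y\|^2$. ∎

*Proof of Lemma 1:* Condition on $\mathbf w_t$ throughout, and drop the index $t$. The variable $\chi_m$ is Bernoulli with mean $\beta_m$ and is independent of the mini-batch and the dither. Hence (2) gives

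$$
\mathbb E[\mathbf v_m|\boldsymbol g_m]=\boldsymbol g_m,\qquad\mathbb E\big[\|\mathbf v_m\|^2\,\big|\,\boldsymbol g_m\big]\le\frac{1+\omega_m}{\beta_m}\|\boldsymbol g_m\|^2.
$$

Thus $\mathbf v_m$ and $\boldsymbol g_m$ have the same mean $\nabla f_m(\mathbf w_t)$, and

$$
\mathrm{var}(\mathbf v_m)=\mathbb E\|\mathbf v_m\|^2-\mathbb E\|\boldsymbol g_m\|^2+\mathrm{var}(\boldsymbol g_m)\le\Big(\frac{1+\omega_m}{\beta_m}-1\Big)G_{\max}^2+\sigma_m^2.
$$

The means of the summands in (3) add up to $\nabla\tilde F(\mathbf w_t)$. The summands are independent, so their variances add as well, which gives (4). ∎
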